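# THE MANGASARIAN-FROMOVITZ CONSTRAINT QUALIFICATION FOR BILEVEL PROGRAMS WITHOUT LOWER LEVEL REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic bilevel programs whose lower level problem may be nonconvex and may violate the Mangasarian-Fromovitz constraint qualification, so that its optimal value function can be discontinuous. A Fritz John rule is proved for every local solution, assuming $C^3$ lower level data, a boundedness condition on the lower level solutions and independent gradients of the lower level equality constraints. For $C^\infty$ data, the associated constraint qualification holds at all feasible points after almost every perturbation from an explicit finite-dimensional family. A weakened form of it extends the Karush-Kuhn-Tucker theorem of Dempe and Zemkoho, for $C^1$ data and without their convexity assumption. If a rank condition and strict complementarity also hold, the resulting conditions describe the regular normal cone to the feasible set exactly.

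*Key words and phrases.* Bilevel programming, optimal value function, constraint qualification, necessary optimality conditions.

## 1. INTRODUCTION

We are concerned with the optimistic bilevel program
$$\min F(x,y)\ \text{ s.t. }\ x\in X,\ y\in\Psi(x),\tag{1.1}$$
where $X:=\{x\in\mathbb R^n\mid G(x)\le0,\ H(x)=0\}$ and $\Psi(x)$ is the set of global solutions of the lower level problem
$$\min_y f(x,y)\ \text{ s.t. }\ y\in K(x):=\{y\in\mathbb R^m\mid g(x,y)\le0,\ h(x,y)=0\}.\tag{1.2}$$
All functions are at least $C^1$, and $g$ and $h$ have $p$ and $q$ components. We write $C$ for the feasible set of (1.1), $\varphi(x)$ for the optimal value of (1.2), and
$$c=(c_0,\dots,c_{p+q}):=(f,g,h),\qquad L(x,y,\lambda):=\lambda^\top c(x,y).$$

With $\Omega:=\{(x,y)\mid x\in X,\ y\in K(x)\}$ and $\mathcal G:=f-\varphi$, one has $C=\{(x,y)\in\Omega\mid\mathcal G(x,y)\le0\}$. This description violates the Mangasarian-Fromovitz constraint qualification (MFCQ) [1, 2]. Following Henrion and Outrata [3], Dempe and Zemkoho [1] replaced the MFCQ by the condition
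$$\partial\mathcal G(\bar x,\bar y)\cap\big(-\operatorname{bd}N_\Omega(\bar x,\bar y)\big)=\emptyset,\tag{1.3}$$
called WMFCQ. Their main result [1, Theorem 3.5] assumes (1.3), convexity of $\Omega$, inner semicompactness of $\Psi$, and the MFCQ for the constraints of both levels. It asserts that a local solution $(\bar x,\bar y)$ satisfies the Karush-Kuhn-Tucker (KKT) type condition
$$\nabla\big(F+rf+\nu^\top c+\lambda'^\top G+\mu'^\top H\big)(\bar x,\bar y)=r\sum_{s=1}^{n+1}\eta_s\big(\nabla_xL(\bar x,y_s,\nu_s),0\big).\tag{1.4}$$
Here $r\ge0$, the $\eta_s$ are convex weights, and $\nu_s$ is a KKT multiplier of (1.2) at $y_s\in\Psi(\bar x)$, with $\nu_{s0}=1$. Moreover $\nu_0=0$, and $\nu,\lambda'$ satisfy the usual sign and complementarity conditions at $(\bar x,\bar y)$.

Condition (1.4) also follows from partial calmness [1, 2, 4], which is known to be restrictive [5]. Bai and Ye [6] used a directional form of calmness. Ye [7] avoided the lower level MFCQ by means of a max-min function and constraint qualifications (CQs) of Abadie type.

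Other works enlarge the optimality conditions. Mirrlees [8] and Ye and Zhu [9] added a multiplier for the first order conditions of (1.2). For moral hazard models, Araujo and Moreira [10] obtained a Lagrangian with multipliers for the first order condition, the second order condition and the tied actions. Their rule is the closest antecedent of ours. Ma et al. [11] added second order conditions to general bilevel programs and assumed partial calmness of the resulting problem. Recently, Bai et al. [12] justified a directional first order approach when $K$ is constant and the stationary point mapping is locally single-valued.

For $n=1$, Jongen and Shikhman [13] described the generic structure of $C$, and Ke et al. [14] proved that partial calmness of the combined program is generic. Obstacles in higher dimensions are discussed in [13]. Jiang et al. [15] showed that standard lower level regularity assumptions cannot be achieved at all $x$ by perturbing the data.

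In this paper we dispense with both calmness and the lower level MFCQ. The main results are as follows.

- Theorem 3.4 is a Fritz John rule for $C^3$ lower level data. It requires a boundedness condition implied by inner semicompactness, and full rank of $\nabla_yh$ on $\Psi(\bar x)$. Nothing is asked of the inequality constraints, $\varphi$ may be discontinuous, and $C$ need not be closed.
- Theorems 4.2 and 4.3 give KKT conditions under a CQ that is strictly weaker than the WMFCQ in the setting of [1]. They contain [1, Theorem 3.5], with the same smoothness and the same conclusion, but without convexity of $\Omega$.
- For $C^\infty$ data, this CQ holds at all feasible points after almost every perturbation (Theorem 5.1). If $q=0$ and $f$ is bounded below, the KKT conditions then hold at every local solution for every $C^1$ objective $F$ (Corollary 5.2). This includes problems in which the failure of the lower level MFCQ survives all small perturbations in our family.
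- Under the CQ, a rank condition and strict complementarity, our conditions are exact (Theorem 5.4).

In general our conditions contain terms that are absent from (1.4). Remark 5.5 shows that this is unavoidable.

The proofs borrow several ideas. The use of lower level Fritz John multipliers and of a max-min function goes back to Jongen et al. [16] and Ye [7]. The use of Sard's theorem follows Spingarn and Rockafellar [17]. What we add is a growth parameter in the max-min function and a restriction to a set of constant rank. Together they keep the multipliers from degenerating in the limit.

Section 2 collects the tools. Section 3 proves the multiplier rule, and Section 4 derives the KKT conditions and compares them with [1]. Section 5 treats genericity and exactness.

## 2. PRELIMINARIES

Norms are Euclidean, $\nabla$ without a subscript refers to $(x,y)$, and $\langle Z,J\rangle:=\operatorname{tr}Z^\top J$. We denote the regular and the basic normal cone by $\hat N$ and $N$, and the basic and the Clarke subdifferential by $\partial$ and $\partial^c$; see [18, 19]. A vector $\zeta$ belongs to $\hat N_C(w)$ if and only if $\zeta=-\nabla F(w)$ for a $C^1$ function $F$ with a local minimum over $C$ at $w$ [18, Theorem 6.11]. At a point where the MFCQ holds, the normal cone is generated by the active gradients, and its polar, the linearized cone, is the tangent cone [18, Theorems 6.14 and 6.31].

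*Lower level regularity* at $z$ means the MFCQ for $K(\bar x)$ at $z$. *Upper level regularity* means the MFCQ for $X$ at $\bar x$. The mapping $\Psi$ is *inner semicompact* at $\bar x$ if, for every sequence $x_k\to\bar x$ with $K(x_k)\neq\emptyset$, there are $y_k\in\Psi(x_k)$ along a subsequence that converge. As in [1], the minimum in (1.2) is thus understood to be attained. The next result is from [20, 21]; see also [1, Theorem 3.4].

**Theorem 2.1.** *Let a parametric program with $C^1$ data be solvable for all parameters near $\bar\pi$. Assume that its solution mapping is inner semicompact at $\bar\pi$ and that the MFCQ holds at all solutions for $\bar\pi$. Then its value function $\vartheta$ is Lipschitz near $\bar\pi$. Moreover, $\partial^c\vartheta(\bar\pi)$ lies in the convex hull of the parameter gradients of the Lagrangian, taken at these solutions and their KKT multipliers.*

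We also use Clarke's multiplier rule [19, Theorem 6.1.1]. It gives the Fritz John conditions, with $\partial^c$ in place of the gradient, for a locally Lipschitz objective and $C^1$ constraints.

The matrices of a given size and rank $\rho$ form a smooth manifold, whose normal space at $J$ consists of the matrices $Z$ with
$$J^\top Z=0,\qquad JZ^\top=0.\tag{2.1}$$
Hence a constraint $\operatorname{rank}J(x,y)=\rho$ is locally a system of equations. Its multipliers correspond bijectively to these $Z$ and contribute the term $-\nabla\langle Z,J(\cdot)\rangle$. The constraint is locally void if $\rho$ is the number of columns.

If $J_k\to\bar J$ and all these matrices have rank $\rho$, then their pseudoinverses converge. Therefore limits of vectors in the ranges of $J_k$, or of $J_k^\top$, lie in the range of $\bar J$, or of $\bar J^\top$, respectively.

Finally, we recall the parametric form of Sard's theorem [22, Chapter 2]. If $0$ is a regular value of a $C^\infty$ function $\mathcal H(w,\theta)$ on a product of open sets, then it is a regular value of $\mathcal H(\cdot,\theta)$ for almost every $\theta$.

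## 3. A MULTIPLIER RULE WITHOUT LOWER LEVEL REGULARITY

Fix $(\bar x,\bar y)\in C$. Let $e$ be the vector with $e_i=1$ for $0\le i\le p$ and $e_i=0$ for $i>p$, and let $e^0:=(1,0,\dots,0)$. For $z\in\Psi(\bar x)$, put $A(z):=\{0\}\cup\{i\ge1\mid c_i(\bar x,z)=0\}$. Vectors in $\mathbb R^{A(z)}$ are extended by zeros when necessary. The normalized Fritz John multipliers at $z$ form the set
$$\Lambda(z):=\{\lambda\in\mathbb R^{A(z)}\mid\lambda_i\ge0\ (i\le p),\ e^\top\lambda=1,\ \nabla_yL(\bar x,z,\lambda)=0\}.$$
Note that $\lambda_0=0$ is allowed.

Let $A:=A(\bar y)$. Let $J(x,y)$ be the matrix with rows $\nabla_yc_i(x,y)^\top$, $i\in A$, and put $\bar J:=J(\bar x,\bar y)$. The lower level critical cone is
$$\mathcal D:=\{v\mid(\bar Jv)_i\le0\ (i\in A,\ i\le p),\ (\bar Jv)_i=0\ (i>p)\}.$$
Our assumptions are the following.

- **(A1)** There is a bounded set $Y$ such that $\Psi(x)\cap Y\ne\emptyset$ whenever $y\in K(x)$ and $(x,y)$ is near $(\bar x,\bar y)$.
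- **(A2)** The Jacobian $\nabla_yh(\bar x,z)$ has full row rank for all $z\in\Psi(\bar x)$.
- **(A3)** Either $c$ is $C^3$, or $\mathcal D=\{0\}$.

Inner semicompactness implies (A1). Assumption (A2) is void if $q=0$, and it follows from lower level regularity on $\Psi(\bar x)$.

For $d,v\in\mathbb R^m$, define $\sigma(x,y,d,v)\in\mathbb R^A$ by
$$\sigma_i(x,y,d,v):=\nabla_yc_i(x,y)^\top v+\tfrac12d^\top\nabla^2_{yy}c_i(x,y)d.$$

**Definition 3.1.** A *rival* is a pair $(z,\lambda)$ with $z\in\Psi(\bar x)\setminus\{\bar y\}$ and $\lambda\in\Lambda(z)$. To it we attach the function
$$P(x,y):=L(x,z,\lambda)-\lambda_0f(x,y).$$
An *infinitesimal rival* is a tuple $(d,v,\lambda,\kappa)\in\mathbb R^m\times\mathbb R^m\times\Lambda(\bar y)\times\mathbb R^A$ such that, with $\bar\sigma:=\sigma(\bar x,\bar y,d,v)$,
$$\bar Jd=0,\qquad\nabla^2_{yy}L(\bar x,\bar y,\lambda)d+\bar J^\top\kappa=0,\tag{3.1}$$
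$$\bar\sigma_i\le0,\ \ \lambda_i\bar\sigma_i=0\ \ (i\in A,\ i\le p),\qquad\bar\sigma_i=0\ \ (i>p).\tag{3.2}$$
To it we attach the function
$$Q(x,y):=\lambda^\top\sigma(x,y,d,v)+\kappa^\top J(x,y)d.$$

The function $Q$ is the coefficient of $t^2$ in $L(x,y+td+t^2v,\lambda+t\kappa)$. An infinitesimal rival thus represents a competing solution on a parabola through $\bar y$.

**Definition 3.2.** A *multiplier* consists of

- finitely many rivals $(z_s,\lambda_s)$ with weights $r_s>0$;
- finitely many infinitesimal rivals $(d_j,v_j,\lambda_j,\kappa_j)$;
- a vector $\alpha\in\mathbb R^A$ with $\alpha_0=0$, and a matrix $Z$ satisfying (2.1) for $\bar J$;
- vectors $\mu'$ and $\lambda'\ge0$ with $\lambda'^\top G(\bar x)=0$.

We associate with it
$$\Phi:=\lambda'^\top G+\mu'^\top H+\alpha^\top c-\langle Z,J\rangle-\sum_sr_sP_s-\sum_jQ_j,\qquad B:=Z+\sum_j(\lambda_jv_j^\top+\kappa_jd_j^\top).$$
The multiplier is *trivial* if it has no rivals and $\lambda',\mu',\alpha,B$ and all $d_j$ vanish.

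If $\mathcal D=\{0\}$, then (2.1), (3.1) and (3.2) force $Z=0$ and $d_j=v_j=0$. In that case we omit these terms, so that the definition makes sense for $C^1$ data.

The proof of the multiplier rule uses a substitute for $\mathcal G$. Choose $R>\|\bar y\|$ such that $Y$ lies in the ball of radius $R$. Set $\omega(z):=\max\{0,\|z\|^2-R^2\}^2$ and
$$D(x,y,z):=c(x,z)-f(x,y)e^0,\qquad M(x,y,z):=\max_{0\le i\le p}D_i(x,y,z).$$
For $\pi=(x,y,\varepsilon)$ near $\bar\pi:=(\bar x,\bar y,0)$, define
$$V(\pi):=\min_z\{M(x,y,z)-\varepsilon\|z-y\|^2+\omega(z)\mid h(x,z)=0,\ \|z\|\le R+1\}.\tag{3.3}$$

**Lemma 3.3.** *Assume (A1) and (A2). Then $V(\bar\pi)=0$, $V$ is Lipschitz near $\bar\pi$, and the following hold for $\pi$ near $\bar\pi$.*

*(a) If $y\in K(x)$, then $V(\pi)\le0$. If also $\varepsilon>0$ and $V(\pi)=0$, then $y$ is the one and only element of $\Psi(x)$ of norm at most $R$.*

*(b) Each element of $\partial^cV(\pi)$ is a convex combination of $n+m+2$ vectors*
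$$\big(\nabla L(x,z,\lambda)-\lambda_0\nabla f(x,y)+(0,\nabla\omega(z)),\ -\|z-y\|^2\big).$$
*Here $z$ solves (3.3), $e^\top\lambda=1$, each $\lambda_i$ with $i\le p$ is nonnegative and vanishes unless $D_i(x,y,z)=M(x,y,z)$, and*
$$\nabla_yL(x,z,\lambda)+\nabla\omega(z)=2\varepsilon(z-y).\tag{3.4}$$

*(c) As $\pi\to\bar\pi$, these pairs $(z,\lambda)$ stay bounded. Their cluster points satisfy $z\in\Psi(\bar x)$, $\|z\|\le R$ and $\lambda\in\Lambda(z)$.*

*Proof.* If $h(\bar x,z)=0$, then $M(\bar x,\bar y,z)\ge0$, with equality exactly for $z\in\Psi(\bar x)$. Hence $V(\bar\pi)=0$, and the solutions at $\bar\pi$ are the points of $\Psi(\bar x)$ of norm at most $R$.

Rewrite (3.3) as the minimization of $t-\varepsilon\|z-y\|^2+\omega(z)$ over $(z,t)$, with the additional constraints $D_i\le t$ for $i\le p$. By (A2) and the implicit function theorem, this program is feasible for $\pi$ near $\bar\pi$. Its solutions then exist and are uniformly bounded. At the solutions for $\bar\pi$, the ball constraint is inactive, and the MFCQ holds by (A2) because $t$ can be increased. Theorem 2.1 shows that $V$ is Lipschitz near $\bar\pi$.

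Consequently, solutions for $\pi\to\bar\pi$ cluster only at solutions for $\bar\pi$. Thus the ball constraint stays inactive and Theorem 2.1 applies at all nearby $\pi$. The KKT conditions of the program are the conditions on $\lambda$ listed in (b). The $y$-gradient of its Lagrangian is $2\varepsilon(z-y)-\lambda_0\nabla_yf(x,y)$. So (3.4) and Carathéodory's theorem give (b).

The components $\lambda_i$ with $i>p$ are bounded by (3.4) and (A2). Passing to the limit gives (c).

The first claim in (a) follows by taking $z=y$. For the second, (A1) provides $z\in\Psi(x)$ with $\|z\|\le R$. Any such $z$ satisfies $0=V(\pi)\le-\varepsilon\|z-y\|^2$, so $z=y$. □

**Theorem 3.4.** *Let $(\bar x,\bar y)$ be a local solution of (1.1) satisfying (A1)–(A3). Then there are $\tau\ge0$ and a multiplier such that*
$$\tau\nabla F(\bar x,\bar y)+\nabla\Phi(\bar x,\bar y)=0,\tag{3.5}$$
*and either $\tau>0$ or the multiplier is nontrivial. At most $n+m+2$ rivals of both kinds are needed.*

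*Proof. Step 1: penalization.* Let
$$\Omega_0:=\{(x,y)\mid x\in X,\ c_i(x,y)=0\ (i\in A\setminus\{0\}),\ \operatorname{rank}J(x,y)=\operatorname{rank}\bar J\}.$$
Let $S$ be the intersection of $\Omega_0\times\mathbb R$ with a small closed ball around $\bar\pi$. The set $S$ is compact, since the rank cannot drop near $(\bar x,\bar y)$. On $S$ we have $y\in K(x)$, and hence $V\le0$.

Put $\tilde F(\pi):=\max\{F(x,y)-F(\bar x,\bar y),-\varepsilon\}$. We claim that $\tilde F(\pi)\ge0$ whenever $\pi\in S$ and $V(\pi)=0$. This is clear for $\varepsilon\le0$. For $\varepsilon>0$ it follows from Lemma 3.3(a) and local optimality.

Let $\pi_k$ minimize $\tilde F-kV+\|\cdot-\bar\pi\|^2$ over $S$. Comparison with $\bar\pi$ gives
$$0\le-kV(\pi_k)\le-\tilde F(\pi_k)-\|\pi_k-\bar\pi\|^2.$$
Every cluster point of $(\pi_k)$ is therefore a zero of $V$, and by the claim it equals $\bar\pi$. Thus
$$\pi_k\to\bar\pi,\qquad kV(\pi_k)\to0.\tag{3.6}$$

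From now on we write $\pi_k=(x,y,\varepsilon)$ and $J_k:=J(x,y)$. We suppress $k$ elsewhere, pass to subsequences freely, and mark limits by bars.

Clarke's rule and Lemma 3.3(b) give $\tau,\tau'\ge0$, pairs $(z_s,\lambda_s)$ and weights $r_s\ge0$ for $s=1,\dots,n+m+2$, with $\sum_sr_s=k(\tau+\tau')$. They also give multipliers $\lambda',\mu',\beta,Z'$ for the constraints of $\Omega_0$, where $\beta\in\mathbb R^A$, $\beta_0=0$, and $Z'$ satisfies (2.1) for $J_k$. The tuple $(\tau,\tau',\lambda',\mu',\beta,Z')$ is nonzero. With $w_s:=z_s-y$, we have
$$\begin{aligned}&\nabla\big(\tau F+\lambda'^\top G+\mu'^\top H+\beta^\top c-\langle Z',J\rangle\big)(x,y)\\&\qquad-\sum_sr_s\big[\nabla L(x,z_s,\lambda_s)-\lambda_{s0}\nabla f(x,y)+(0,\nabla\omega(z_s))\big]=o(\tau+\tau'),\end{aligned}\tag{3.7}$$
$$\tau'=\sum_sr_s\|w_s\|^2+o(\tau+\tau').\tag{3.8}$$

By Lemma 3.3(c), we may assume that $(z_s,\lambda_s)\to(\bar z_s,\bar\lambda_s)$ with $\bar\lambda_s\in\Lambda(\bar z_s)$. Call $s$ *near* if $\bar z_s=\bar y$, and *far* otherwise. For near $s$ and large $k$, $\omega$ vanishes around $z_s$ and $\lambda_s\in\mathbb R^A$. Moreover,
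$$D_i(x,y,z_s)=c_i(x,z_s)-c_i(x,y)\quad(i\in A),\qquad M(x,y,z_s)=V(\pi_k)+\varepsilon\|w_s\|^2.\tag{3.9}$$

Suppose that $\mathcal D=\{0\}$. Then $\bar J$ has rank $m$, so the rank constraint is void and $Z'=0$. Also $w_s=0$ for all near $s$ and large $k$. Otherwise, dividing (3.9) by $\|w_s\|$ and using $V\le0$ would produce a unit vector in $\mathcal D$. In this case the Taylor expansion below and Step 3 are not needed, so $C^1$ data suffice.

*Step 2: passage to the limit.* Define
$$\alpha:=\beta-\sum_{\rm near}r_s(\lambda_s-\lambda_{s0}e^0),\qquad B:=Z'+\sum_{\rm near}r_s\lambda_sw_s^\top,\qquad d_s:=\sqrt{r_s}\,w_s.$$
Rescale $(\tau,\tau',r,\lambda',\mu',\beta,Z')$ so that
$$\tau+\tau'+\|\lambda'\|+\|\mu'\|+\|\alpha\|+\|B\|+\sum_sr_s\|w_s\|^2=1.\tag{3.10}$$
This is possible: if $\tau+\tau'=0$, then all $r_s$ vanish, $\alpha=\beta$ and $B=Z'$. Now $r_s\le k$ for all $s$. We may assume that $\tau,\tau',\lambda',\mu',\alpha,B$, the $d_s$ and the far weights $r_s$ converge.

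For near $s$, Taylor's formula gives
$$r_s\big[\nabla L(x,z_s,\lambda_s)-\nabla L(x,y,\lambda_s)\big]=\nabla\Big(\langle r_s\lambda_sw_s^\top,J\rangle+\tfrac12d_s^\top\nabla^2_{yy}L(\cdot,\lambda_s)d_s\Big)(x,y)+o(1).$$
Hence (3.7) converges to $\bar\tau\nabla F(\bar x,\bar y)+\nabla\Phi(\bar x,\bar y)=0$, where
$$\Phi=\bar\lambda'^\top G+\bar\mu'^\top H+\bar\alpha^\top c-\langle\bar B,J\rangle-\tfrac12\sum_{\rm near}\bar d_s^\top\nabla^2_{yy}L(\cdot,\bar\lambda_s)\bar d_s-\sum_{\rm far}\bar r_sP_s\tag{3.11}$$
and $P_s$ belongs to the rival $(\bar z_s,\bar\lambda_s)$. Rivals with $\bar r_s=0$ are discarded.

By (3.8), $\bar\tau'=\sum_{\rm near}\|\bar d_s\|^2+\sum_{\rm far}\bar r_s\|\bar z_s-\bar y\|^2$. So (3.10) shows that $\bar\tau,\bar\lambda',\bar\mu',\bar\alpha,\bar B$, the near $\bar d_s$ and the far $\bar r_s$ do not all vanish. It remains to identify $\bar B$ and the near $\bar d_s$.

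*Step 3: the infinitesimal rivals.* In this step $s$ runs over the near indices. For $i\in A$, put $\xi_{si}:=r_sD_i(x,y,z_s)$. By (3.6) and (3.9),
$$m_s:=r_sM(x,y,z_s)=r_sV(\pi_k)+\varepsilon\|d_s\|^2\to0.$$
For $i\le p$ we have $\xi_{si}\le m_s$, with equality if $\lambda_{si}>0$. For $i>p$ we have $\xi_{si}=0$. Taylor's formula gives
$$\xi_{si}=(r_sJ_kw_s)_i+\tfrac12d_s^\top\nabla^2_{yy}c_i(x,y)d_s+o(1).\tag{3.12}$$

Since $J_kZ'^\top=0$ and $e^\top\lambda_s=1$, the vector $\sum_sr_sJ_kw_s=J_kB^\top e$ is bounded. Thus $\sum_s\xi_{si}$ is bounded. Each summand is bounded above, so each is bounded. By (3.12), $r_sJ_kw_s$ is bounded too. As the rank is constant, we may assume that
$$r_sJ_kw_s\to\bar Jv_s\quad\text{for some }v_s.$$
Taking limits in (3.12) proves (3.2) for $(\bar d_s,v_s,\bar\lambda_s)$. Furthermore, $\|J_kd_s\|^2=\|r_sJ_kw_s\|\,\|J_kw_s\|\to0$, so $\bar J\bar d_s=0$.

Expanding (3.4) at $y$ gives $J_k^\top\lambda_s+\nabla^2_{yy}L(x,y,\lambda_s)w_s=o(\|w_s\|)$. We multiply by $\sqrt{r_s}$ and use the constant rank again. This yields $\kappa_s$ with
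$$J_k^\top(\sqrt{r_s}\lambda_s)\to-\nabla^2_{yy}L(\bar x,\bar y,\bar\lambda_s)\bar d_s=\bar J^\top\kappa_s.$$
Therefore $(\bar d_s,v_s,\bar\lambda_s,\kappa_s)$ is an infinitesimal rival.

Finally, (2.1) for $Z'$ implies
$$\bar J\bar B^\top=\lim\sum_s(r_sJ_kw_s)\lambda_s^\top=\sum_s\bar Jv_s\bar\lambda_s^\top,$$
$$\bar J^\top\bar B=\lim\sum_sJ_k^\top(\sqrt{r_s}\lambda_s)d_s^\top=\sum_s\bar J^\top\kappa_s\bar d_s^\top.$$
Since $\bar J\bar d_s=0$ and $\bar J^\top\bar\lambda_s=0$, the matrix $Z:=\bar B-\sum_s(\bar\lambda_sv_s^\top+\kappa_s\bar d_s^\top)$ satisfies (2.1) for $\bar J$. We have obtained a multiplier whose function is (3.11) and whose matrix is $\bar B$. Step 2 completes the proof. □

**Remark 3.5.** Optimality was used only through Lemma 3.3(a). If $\Psi$ is uniformly bounded near $\bar x$ and $R$ is large, it is therefore needed only against points with $\Psi(x)=\{y\}$. In that case Theorem 3.4 also covers the pessimistic problem. If $\bar x$ locally minimizes $\sup_{y\in\Psi(x)}F(x,y)$ over $\{x\in X\mid\Psi(x)\neq\emptyset\}$, the conclusion holds at every $\bar y\in\Psi(\bar x)$ satisfying (A1)–(A3).

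**Remark 3.6.** Assumption (A2) cannot be dropped. Take $X=\mathbb R^2$, $p=0$, $F=x_1-x_2^3$, $f=(1-y_2)x_2+y_1y_2$ and
$$h=\big(y_2(y_2-1),\ (1-y_2)y_1+y_2(y_1^3-x_1)\big).$$
Near the origin, $C=\{(x,0)\mid x_2^3\le x_1\}$, so the origin is a local solution. Here $\mathcal D=\{0\}$, and there are no rivals because $\Lambda((0,1))=\emptyset$. Equation (3.5) then forces $\tau=0$ and $\alpha=0$.

## 4. OPTIMALITY CONDITIONS OF KKT TYPE

Let $\mathcal N$ be the set of vectors $\nabla\Phi(\bar x,\bar y)$ given by all multipliers, and let $\mathcal N_*$ be the set given by the nontrivial ones. Multipliers can be added by concatenating their lists of rivals. They can be scaled by $t>0$, with $(d,v,\kappa)$ replaced by $(\sqrt t\,d,tv,\sqrt t\,\kappa)$. Hence $\mathcal N$ is a convex cone.

**Definition 4.1.** The *bilevel MFCQ* (BMFCQ) holds at $(\bar x,\bar y)$ if $0\notin\mathcal N_*$. The *weak BMFCQ* holds there if $0\notin\mathcal N_*\cap\operatorname{bd}\mathcal N$.

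The passage to the boundary imitates [1, 3]. Neither condition involves $F$ or derivatives of $\varphi$.

Observe that (1.4) is a special case of (3.5), with $\tau=1$, $Z=0$ and no infinitesimal rivals. Indeed, an index $s$ with $y_s\ne\bar y$ gives a rival after $\nu_s$ is normalized. An index with $y_s=\bar y$ contributes $-r\eta_s(\nu_s-e^0)$ to $\alpha$.

**Theorem 4.2.** *Let $(\bar x,\bar y)$ be a local solution of (1.1) satisfying (A1)–(A3) and the weak BMFCQ. Then (3.5) holds with $\tau=1$. If moreover $\mathcal D=\{0\}$ and lower level regularity holds on $\Psi(\bar x)$, then (1.4) holds.*

*Proof.* If $0\notin\mathcal N_*$, then $\tau>0$ in Theorem 3.4, and we rescale. Otherwise $0\in\operatorname{int}\mathcal N$, so $\mathcal N=\mathbb R^{n+m}$ contains $-\nabla F(\bar x,\bar y)$.

Under the additional assumptions, $Z$ and the infinitesimal rivals are absent, and every rival has $\lambda_{s0}>0$. After dividing $\lambda_s$ by $\lambda_{s0}$, we have (1.4) except for the signs of $\alpha$ and the number of terms.

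Since $\mathcal D=\{0\}$, Tucker's theorem of the alternative [23] gives $\hat\lambda\in\ker\bar J^\top$ with $\hat\lambda_0=1$ and $\hat\lambda_i>0$ for all $i\in A$, $i\le p$. Add a large multiple $t$ of the identity
$$\nabla\big(f+(\hat\lambda-e^0)^\top c\big)(\bar x,\bar y)=\big(\nabla_xL(\bar x,\bar y,\hat\lambda),0\big).$$
Then $\nu:=\alpha+t(\hat\lambda-e^0)$ has the required signs. Carathéodory's theorem in $\mathbb R^n$ reduces the number of terms to $n+1$. □

The next result shows that Theorem 4.2 contains [1, Theorem 3.5], and that convexity of $\Omega$ is superfluous there. The first part of its proof adapts the semismoothness argument of [3].

**Theorem 4.3.** *Let $(\bar x,\bar y)\in C$, and let the data be $C^1$. Assume inner semicompactness of $\Psi$ at $\bar x$, upper level regularity, lower level regularity on $\Psi(\bar x)$, and the WMFCQ. Then $(\bar x,\bar y)$ is isolated in $C$, $\mathcal D=\{0\}$ and $\mathcal N=\mathbb R^{n+m}$. In particular, all hypotheses of Theorem 4.2 hold.*

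*Proof.* Write $\bar w=(\bar x,\bar y)$. By Theorem 2.1, $\mathcal G$ is Lipschitz near $\bar w$. The two regularity assumptions imply the MFCQ for $\Omega$ at $\bar w$, and hence near $\bar w$. We claim that, for some $\delta>0$,
$$\mathcal G(w)\ge\delta\|w-\bar w\|\quad\text{for all }w\in\Omega\text{ near }\bar w.\tag{4.1}$$

Otherwise there are $w_k\in\Omega$ with $0<t_k:=\|w_k-\bar w\|\to0$ and $\mathcal G(w_k)\le t_k/k$. Let $w_k'$ minimize $\mathcal G+\frac2k\|\cdot-w_k\|$ over the intersection of $\Omega$ with a fixed small closed ball around $\bar w$. Since $\mathcal G\ge0$ on $\Omega$, we have $\|w_k'-w_k\|\le t_k/2$. Thus $\bar w\ne w_k'\to\bar w$.

There are $\zeta_k\in\partial\mathcal G(w_k')$ and $n_k\in N_\Omega(w_k')$ with $\|\zeta_k+n_k\|\le2/k$. Along a subsequence, $\zeta_k\to\zeta\in\partial\mathcal G(\bar w)$, the set of constraints active at $w_k'$ is constant, and $(w_k'-\bar w)/\|w_k'-\bar w\|$ converges to a unit tangent vector $u$.

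By the MFCQ, the multipliers representing $n_k$ are bounded. Therefore $-\zeta\in N_\Omega(\bar w)$ is a combination of gradients of constraints that vanish at $\bar w$ and at all $w_k'$. These gradients are orthogonal to $u$. Since $N_\Omega(\bar w)$ lies in the half-space $\{\langle\cdot,u\rangle\le0\}$, we get $-\zeta\in\operatorname{bd}N_\Omega(\bar w)$. This contradicts (1.3) and proves (4.1).

Isolatedness follows at once. Each $v\in\mathcal D$ is tangent to $K(\bar x)$ at $\bar y$. So (4.1) gives $0\ge\nabla_yf(\bar w)^\top v\ge\delta\|v\|$, and $\mathcal D=\{0\}$.

Finally, for any $\zeta\in\mathbb R^{n+m}$ and $r:=\|\zeta\|/\delta$, the point $\bar w$ locally minimizes $r\mathcal G-\langle\zeta,\cdot\rangle$ on $\Omega$. Hence
$$\zeta\in r\big(\nabla f(\bar w)-\partial^c\varphi(\bar x)\times\{0\}\big)+N_\Omega(\bar w).$$
By Theorem 2.1, this is (1.4) for the objective $-\langle\zeta,\cdot\rangle$. Thus $\zeta\in\mathcal N$. □

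In the following examples $X=\mathbb R^2$, the reference point is the origin, and (A1)–(A3) hold. The first example shows that (1.4) is obtained in cases covered by neither the WMFCQ nor partial calmness.

**Example 4.4.** Let $F=y_1+x_2^2$, $f=y_2$ and $g=(y_1-y_2,\ -y_1-y_2,\ x_1+y_1^2-y_2)$. Then $\Psi(x)=\{(0,\max\{x_1,0\})\}$, and the origin is a solution. Lower level regularity holds, $\mathcal D=\{0\}$, and there are no rivals. The three gradients $\nabla g_i$ are independent, so the BMFCQ holds and Theorem 4.2 gives (1.4).

The WMFCQ fails because the origin is not isolated in $C$. At the points $x=(t,0)$, $y=(-t,t+t^2)$ of $\Omega$, with $t>0$, we have $F=-t$ and $\mathcal G=t^2$. Hence partial calmness fails as well.

In the second example, the lower level MFCQ fails at a rival.

**Example 4.5.** Let $F=x_2^2-x_1$, $f=y(y-1+x_2)$ and $g=y((y-1)^2-x_1)$. For small $x$, we have $K(x)=(-\infty,0]\cup\{y\mid(y-1)^2\le x_1\}$. Near the origin,
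$$C=\{(x,0)\mid x_1<0,\text{ or }x_1\ge0\text{ and }x_2\ge\sqrt{x_1}\}.$$
The origin is a local solution, $C$ is not closed, and $\varphi$ is discontinuous at $(0,x_2)$ for small $x_2<0$.

Here $\mathcal D=\{0\}$, and the only rival is $z=1$ with $\lambda=(0,1)$. Its function is $P=-x_1$, so $\nabla\Phi=(r,0,\alpha)$ with $r\ge0$. The BMFCQ holds, and (3.5) is satisfied with $\tau=r=1$ and $\alpha=0$. Condition (1.4) fails, since its $x$-component reads $\nabla_xF(0,0)=0$.

The third example shows that the vectors $d_j$ are needed.

**Example 4.6.** Let $p=q=0$, $f=y^4+x_1y^2+x_2y$ and $F=x_1+3y^2$. If $\nabla_yf(x,y)=0$, then
$$f(x,z)-f(x,y)=(z-y)^2\big((z+y)^2+2y^2+x_1\big).$$
Hence $C=\{\nabla_yf=0,\ x_1+2y^2\ge0\}$, and the origin is the unique solution. There are no rivals, and $\nabla\Phi=(-\sum_jd_j^2,\,-B,\,0)$. The BMFCQ holds, and (3.5) with $\tau=1$ requires $\sum_jd_j^2=1$.

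For $x=(-4t^2,4t^3)$ with $t\ne0$, the point $y=t$ is a nondegenerate local minimizer of $f(x,\cdot)$. There $F=-t^2$ and $\mathcal G=O(t^4)$. Partial calmness therefore fails even after first and second order lower level conditions are added as in [9, 11].

## 5. GENERICITY AND EXACTNESS

For $\theta=(a,T,\gamma,b,b')$, where $T$ is a matrix, $\gamma$ is a scalar and $a,b,b'$ are vectors, consider the perturbed data
$$c(x,y)+a+Ty+\gamma\|y\|^2e,\qquad G(x)+b,\qquad H(x)+b'.\tag{5.1}$$

**Theorem 5.1.** *Let $c$, $G$ and $H$ be $C^\infty$. For Lebesgue almost every $\theta$, the BMFCQ holds at every feasible point of the bilevel program with data (5.1).*

*Proof.* By the singular value decomposition, a matrix satisfying (2.1) can be written as $Z=\sum_l\zeta_lu_l^\top$ with $\bar J^\top\zeta_l=0$ and $\bar Ju_l=0$. The *type* of a multiplier consists of the set $A$, the numbers of indices $s$, $j$ and $l$, and the supports of $\lambda'$, the $\lambda_s$ and the $\lambda_j$. There are countably many types, so we may fix one. Collect the variables
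$$w=\big(x,y,\lambda',\mu',\alpha,(\zeta_l,u_l)_l,(z_s,\nu_s)_s,(d_j,v_j,\lambda_j,\kappa_j)_j\big),\qquad\nu_s:=r_s\lambda_s.$$
We let $w$ range over a whole Euclidean space, prescribing only the zero entries given by the type and $\alpha_0=0$.

Let $\mathcal H(w,\theta)$ be the expression $\Phi(x,y)$ formed with these variables and the data (5.1). It is $C^\infty$, and it is affine in $\theta$. On the open set $W:=\{w\mid\nabla_\theta\mathcal H\neq0\}$, Sard's theorem shows that $0$ is a regular value of $\mathcal H(\cdot,\theta)$ for almost every $\theta$. Fix such a $\theta$.

Suppose that a nontrivial multiplier of this type, at a feasible point $(\bar x,\bar y)$, satisfies $\nabla\Phi(\bar x,\bar y)=0$. Let $w$ be the corresponding point. Every summand of $\Phi$ vanishes at $(\bar x,\bar y)$, so $\mathcal H(w,\theta)=0$. All partial derivatives with respect to $w$ vanish as well:

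- in $(x,y)$, by assumption;
- in $\lambda',\mu',\alpha$, because the corresponding constraints are active;
- in $\zeta_l,u_l$, because $\bar Ju_l=0$ and $\bar J^\top\zeta_l=0$;
- in $z_s$ and $v_j$, because the $\lambda_s$ and $\lambda_j$ are Fritz John multipliers;
- in $\nu_s$, because $f(\bar x,z_s)=f(\bar x,\bar y)$ and the constraints in the support of $\nu_s$ are active at $z_s$;
- in $\kappa_j$ and $d_j$, by (3.1);
- in $\lambda_j$, by (3.2).

Hence $w\notin W$, that is, $\nabla_\theta\mathcal H=0$. Varying $b$ and $b'$ gives $\lambda'=0$ and $\mu'=0$. Varying $c$ in the direction $\|y-\bar y\|^2e$, which belongs to the family (5.1), gives
$$\sum_sr_s\|z_s-\bar y\|^2+\sum_j\|d_j\|^2=0.$$
So there are no rivals and all $d_j$ vanish. Now $\Phi=\alpha^\top c-\langle B,J\rangle$, and varying $a$ and $T$ gives $\alpha=0$ and $B=0$. The multiplier is trivial, a contradiction. □

**Corollary 5.2.** *Let $c$, $G$ and $H$ be $C^\infty$, let $q=0$, and let $f$ be bounded below. For almost every $\theta$ with $\gamma>0$ the following holds. For every $C^1$ function $F$, each local solution of the program with data (5.1) satisfies (3.5) with $\tau=1$.*

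*Proof.* The perturbed lower level objective is coercive in $y$, uniformly in $x$, so (A1) holds. Assumptions (A2) and (A3) are clear. Apply Theorems 5.1 and 4.2. □

The WMFCQ behaves in the opposite way. Suppose that the hypotheses of Theorem 4.3 and the BMFCQ hold together. If there were a rival, then $\nabla P\in\mathcal N=\mathbb R^{n+m}$, and appending this rival to the corresponding multiplier would give $0\in\mathcal N_*$. Hence $\Psi(\bar x)=\{\bar y\}$. Inner semicompactness, continuity of $\varphi$ and isolatedness in $C$ then force $\bar x$ to be isolated in $X$. So for $C^\infty$ data and almost every $\theta$, [1, Theorem 3.5] applies only at isolated points of $X$.

Lower level regularity cannot be recovered by perturbation either.

**Example 5.3.** Let $X=\mathbb R$, $F=x-y$, $f=y$ and $g=y^2-x$. For every small $\theta$, the feasible set near the origin is half of a parabola. Its vertex is a local solution, and (1.2) has no KKT multiplier there. So every rule that requires such a multiplier fails for an open set of $\theta$.

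For $\theta=0$, the infinitesimal rivals have $d=0$, $\lambda=(0,1)$ and $v\le0$. Hence $\nabla\Phi=(-\alpha,-2\sum_jv_j)$. The BMFCQ holds, and (3.5) is satisfied with $\tau=\alpha=1$ and $v=-1/2$.

We finally ask whether the cone $\mathcal N$ could be replaced by a smaller one. For $z\in\Psi(\bar x)$, consider the rank condition
$$\text{the vectors }(\nabla_yc_i(\bar x,z),e_i),\ i\in A(z),\text{ are linearly independent.}\tag{5.2}$$
It implies (A2) at $z$. It also implies that $\Lambda(z)$ is a singleton which spans all linear relations among the $\nabla_yc_i(\bar x,z)$, $i\in A(z)$. It follows from the linear independence CQ, but it does not imply the MFCQ. It holds in Examples 4.5, 4.6 and 5.3.

**Theorem 5.4.** *Let $(\bar x,\bar y)\in C$ satisfy (A3), and let (5.2) hold for all $z\in\Psi(\bar x)$. Assume that the element $\bar\lambda$ of $\Lambda(\bar y)$ satisfies $\bar\lambda_i>0$ for all $i\in A$ with $1\le i\le p$. Then $\mathcal N\subseteq\hat N_C(\bar x,\bar y)$. If (A1) and the weak BMFCQ also hold, then*
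$$\hat N_C(\bar x,\bar y)=\mathcal N.$$

*Proof.* The last claim follows from the first, Theorem 4.2 and the description of $\hat N_C$ in Section 2. Since $\hat N_C$ is a convex cone, it suffices to treat each summand of $\Phi$. The terms with $G$ and $H$ are clear.

Let $(x,y)\in C$ be near $(\bar x,\bar y)$, and let $\tilde\lambda\in\mathbb R^A$ be a Fritz John multiplier of (1.2) there, of norm one. By (5.2), $\tilde\lambda$ is close to $\bar\lambda/\|\bar\lambda\|$. Hence $e^\top\tilde\lambda>0$ and $c_i(x,y)=0$ for all $i\in A\setminus\{0\}$. Thus $\alpha^\top c$ vanishes on $C$ locally, and its gradient is a regular normal.

Let $(z,\lambda)$ be a rival. By (5.2), there are $C^1$ functions $\hat z,t$ of $(x,y)$, equal to $z,0$ at $(\bar x,\bar y)$, with $D_i(x,y,\hat z)=te_i$ for $i\in A(z)$. On $C$ we have $t\ge0$, for otherwise $\hat z$ would be feasible for (1.2) and better than $y$. Also $t=L(x,\hat z,\lambda)-\lambda_0f(x,y)$. So $\nabla t=\nabla P$ at $(\bar x,\bar y)$, and $-\nabla P$ is a regular normal.

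Let $(d,v,\lambda,\kappa)$ be an infinitesimal rival. By (5.2), there are $C^1$ functions $\hat d,\hat v,t',t$ of $(x,y)$, equal to $d,v,0,0$ at $(\bar x,\bar y)$, with
$$J(x,y)\hat d=t'e,\qquad\sigma(x,y,\hat d,\hat v)=\bar\sigma+te.$$
On $C$, multiplying the first equation by $\tilde\lambda^\top$ gives $t'=0$. We claim that $t\ge0$ on $C$. Suppose that $t<0$. The arc $y+\eta\hat d+\eta^2\hat v$ can be corrected by $o(\eta^2)$ so that $h=0$ holds along it. By (3.2), it then strictly decreases every $c_i$ with $i\in A$, $i\le p$. This contradicts $y\in\Psi(x)$.

Consequently the function
$$\lambda^\top\sigma(x,y,\hat d,\hat v)+\kappa^\top J(x,y)\hat d=t+t'\kappa^\top e$$
is nonnegative on $C$ near $(\bar x,\bar y)$ and vanishes at that point. Its gradient there is $\nabla Q$, because the contributions of $\hat v$ and $\hat d$ vanish by $\bar J^\top\lambda=0$ and (3.1). So $-\nabla Q$ is a regular normal.

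Finally, (5.2) and (2.1) give $Z=\bar\lambda u^\top$ with $\bar Ju=0$. Then $\langle Z,J\rangle$ is the function of the infinitesimal rival $(0,u,\bar\lambda,0)$, which has just been treated. □

**Remark 5.5.** The assumption $\mathcal D=\{0\}$ in the second part of Theorem 4.2 cannot be relaxed in the following setting. Assume the hypotheses of the first part of Theorem 5.4, the BMFCQ, and $\bar\lambda_0>0$. Then $\mathcal D=\ker\bar J$.

Suppose that $0\ne u\in\mathcal D$, and let $Q$ belong to $(0,u,\bar\lambda,0)$. By Theorem 5.4, some $C^1$ objective $F$ with $\nabla F=\nabla Q$ at $(\bar x,\bar y)$ has a local minimum over $C$ there. If (1.4) held for this $F$, we could append the infinitesimal rival $(0,-u,\bar\lambda,0)$ to the corresponding multiplier. The result would have $\nabla\Phi=0$ and $B=-\bar\lambda u^\top\ne0$, contradicting the BMFCQ. So (1.4) fails for this objective.

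## 6. CONCLUSION

Under (A1)–(A3), every local solution of a bilevel program satisfies a Fritz John rule, with no calmness assumption and no regularity of the lower level inequalities. The weak form of the associated CQ yields a KKT theorem that contains the main theorem of [1]. For $C^\infty$ data, the CQ holds at all feasible points after almost every perturbation (5.1).

Two limitations remain. Our rule gives no sign for $\alpha_i$ at weakly active constraints, so the stationarity concepts for complementarity problems can be sharper when they apply. Also, our CQ is not implied by partial calmness, so the results based on that property remain useful for structured problems. An exact description of $\hat N_C$ without (5.2) and strict complementarity is left open.
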